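# MARGINAL PRESERVATION FROM ONE EULER STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stochastic-interpolant sampler has the same marginals at every noise level, even when the level is chosen separately for each user. This is the main theorem of *Unified Framework for Generative Sequential Recommendation*. Its proof derives a Fokker–Planck equation and then cites uniqueness for that equation, which is where the work lies. We give a short, complete proof that needs no uniqueness theorem. Over a short time, the laws of the sampler and of the interpolant are advanced by the same Euler step. That step barely stretches distances, so no gap between the two laws can build up. The argument uses Taylor's formula, one integration by parts and a linear recursion. It uses no Itô formula, solves no partial differential equation, and places no growth condition on the drift.

## 1 INTRODUCTION

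Flow and diffusion models move a source distribution to a target along a prescribed curve of laws. Many samplers follow the same curve, because injected noise can be offset by a drift along the score (Song et al., 2021; Albergo et al., 2025). Anonymous (2027), which we call the STIR paper after its recommender, lets the amount of noise depend on the user's history. Its Theorem 3 states that every conditional marginal is still preserved.

The usual argument has an easy half and a hard half. A short calculation shows that the interpolant's law satisfies the sampler's Fokker–Planck equation. One must then show that this equation determines the law, although the drift is only locally Lipschitz and the noise may vanish. The STIR paper cites Figalli (2008) for this. The complete proofs we know in this setting either solve a backward Kolmogorov equation or construct a measure on path space by compactness; App. A discusses them and credits the ideas we borrow. Our contributions are as follows.

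- **An elementary proof of the whole theorem.** We compare the two processes directly (Thm. 3). The entire argument is in App. B, and it uses no result from the STIR paper or from Fokker–Planck theory.
- **No loss of generality.** The interpolant may be nonlinear, the source non-Gaussian and the envelope zero. The level need only be measurable, and it may vanish or be unbounded.
- **Existence from the same estimate.** As a supplement, we show that the sampler does not explode when the score term is integrable, and we verify all hypotheses for the four samplers of the STIR paper (Prop. 4).

## 2 PROBLEM FORMULATION

A history $h\in\mathcal H$ determines a target law $\rho_1=p(\cdot\mid h)$ on $\mathbb R^d$. An interpolant joins a source law $\rho_0$ to it.

**Definition 1** (Stochastic interpolant (Albergo et al., 2025))**.** *Draw $x_0\sim\rho_0$, $x_1\sim\rho_1$ and $z\sim\mathcal N(0,I_d)$ independently, and set*

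$$x_t=\mathcal I(t,x_0,x_1)+\gamma(t)z,\qquad t\in[0,1].$$

*Here $\mathcal I$ runs continuously from $x_0$ to $x_1$, and the continuous envelope $\gamma\ge0$ vanishes at both ends. The law of $x_t$ is written $\rho(t,\cdot\mid h)$, or $\rho_t$.*

The velocity and the score are

$$b(t,x,h)=\mathbb E[\dot x_t\mid x_t=x,h],\qquad s(t,x,h)=\nabla_x\log\rho(t,x\mid h).$$

Given a level $\epsilon(t,h)\ge0$, the sampler has drift $v=b+\epsilon s$, where $\epsilon s$ is read as zero when $\epsilon=0$. It solves

$$X_t=X_0+\int_0^t v(r,X_r,h)\,\mathrm dr+M_t,\qquad M_t=\int_0^t\sqrt{2\epsilon(r,h)}\,\mathrm dW_r,\qquad X_0\sim\rho_0. \tag{1}$$

A solution is a continuous process satisfying Eq. (1), adapted to a filtration for which $W$ is a Brownian motion. For $M$ to be defined, $\epsilon(\cdot,h)$ must be integrable on each $[0,T]$ with $T<1$. Then $M_u-M_t$ is independent of the past at time $t$, and is centered Gaussian with covariance $2(\int_t^u\epsilon\,\mathrm dr)I_d$.

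The STIR paper introduces its regularity conditions inside its proof (App. H.1 there). It differentiates under the expectation, uses $\nabla\rho_t=\rho_t s$, and asks for finite second moments and a locally Lipschitz drift. We state these conditions explicitly, leaving out the second moments.

**Assumption 2** (Regularity)**.** *For each $h$ and each $T<1$:*

1. *The path $x_t$ is absolutely continuous on $[0,T]$, and $\int_0^T\mathbb E\|\dot x_t\|\,\mathrm dt<\infty$.*
2. *For almost every $t$ with $\epsilon(t,h)>0$ the score exists: $\rho_t$ has a density with weak gradient $\rho_t s$.*
3. *The drift is Borel in $(t,x)$. For each ball there is $\ell\in L^1[0,T]$ such that, on that ball, $v(t,\cdot,h)$ is bounded by $\ell(t)$ and is $\ell(t)$-Lipschitz.*

Conditions 1 and 2 serve only to justify Eq. (8) below, an identity that the original proof also needs. Condition 3 allows the drift to grow arbitrarily fast in $x$ and to blow up at $t=1$.

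The theorem is false if condition 3 is simply deleted. Take standard Gaussian endpoints, $\epsilon=0$ and $x_t=(1-2t)_+^2x_0+(2t-1)_+^2x_1$. Then $b(t,\cdot)$ can be taken linear at every time, and $X_t=(1-2t)_+^2X_0$ solves Eq. (1) but ends at $0$.

## 3 ONE STEP FOR BOTH PROCESSES

### 3.1 THE THEOREM

**Theorem 3** (Marginal Preservation; Proof in App. B)**.** *Let $\epsilon:[0,1]\times\mathcal H\to\mathbb R_{\ge0}$ be any measurable function, and let Assumption 2 hold. For every $h$, every solution of Eq. (1) on $[0,1]$ satisfies*

$$X_t\sim\rho(t,\cdot\mid h)\qquad\text{for all }t\in[0,1].$$

*In particular $X_1\sim p(\cdot\mid h)$. A solution defined only on $[0,1)$ has these marginals for $t<1$, and converges in law to $p(\cdot\mid h)$ as $t\to1$.*

### 3.2 WHY ONE STEP SUFFICES

Let $Q$ average a test function over one Euler step of size $\delta$. On smooth test functions, $Q$ advances both processes with error $o(\delta)$. For the sampler this is read off Eq. (1). For the interpolant it follows from the definitions of $b$ and $s$.

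The obstacle to iterating is that a Lipschitz drift does not keep test functions smooth. It does keep them Lipschitz, at the cost of a factor $1+\delta$. We therefore test against Lipschitz functions smoothed at one fixed scale $\eta$. An Euler step is nearly a translation, and translations commute with smoothing, so exchanging the step and the smoothing costs only $\delta\eta$. The largest gap $D$ between the two laws then obeys

$$D_{\rm next}\le(1+\delta)D+2\delta\eta+o(\delta).$$

Starting from zero, it stays $O(\eta)$, and $\eta$ is arbitrary.

To handle a drift that is only locally Lipschitz, we discard sampler paths once they leave a ball. This can only lower the expectation of a nonnegative test function, so there is no boundary error to estimate. We obtain an inequality between two probability laws, which forces them to be equal.

### 3.3 WHAT THE PROOF REMOVES

Table 1 compares complete arguments, with the cited uniqueness step opened up. All three start from the identity in Eq. (8).

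Table 1: **What each route needs after the shared identity.**

| | Superposition (Figalli, 2008; Trevisan, 2016) | Duality (e.g., Natile et al., 2010; Manita, 2015) | This paper |
|---|---|---|---|
| Auxiliary object | Solution of a martingale problem | Solution of a backward PDE | One explicit Euler step |
| Smooth approximation of the drift | Yes | Yes | No |
| Main estimate | Tightness on path space | Gradient bound for the PDE | Triangle inequality |
| Link to the sampler | Uniqueness in law for the SDE | Itô's formula | Eq. (1) itself |

The first two methods also treat equations that we do not, such as those with state-dependent noise. Thm. 3 does not need that generality.

## 4 WHEN THE SAMPLER EXISTS

Like the original statement, Thm. 3 describes solutions of Eq. (1). Its proof only looks at a path before it leaves a ball, so it also gives existence. We suppress $h$.

**Proposition 4** (Existence; Proof in App. C)**.**

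*(a) General interpolants. Let Assumption 2 hold, and suppose that for every $T<1$*

$$\int_0^T\Big(\mathbb E\|\dot x_t\|+\epsilon(t)+\mathbb E\|\epsilon(t)s(t,x_t)\|\Big)\mathrm dt<\infty. \tag{2}$$

*Then Eq. (1) has a pathwise unique solution on $[0,1)$. It extends to $[0,1]$ if Eq. (2) holds at $T=1$.*

*(b) Gaussian source. Let $\mathcal I=\alpha(t)x_0+\beta(t)x_1$ with $x_0\sim\mathcal N(0,I_d)$ and $\mathbb E\|x_1\|<\infty$. Let $\alpha,\beta,\gamma$ be absolutely continuous on $[0,1]$, with $\varsigma:=(\alpha^2+\gamma^2)^{1/2}>0$ on $[0,1)$. Then Assumption 2 and Eq. (2) hold for every level that is locally integrable on $[0,1)$. Eq. (2) also holds at $T=1$ if $\int_0^1\epsilon/\varsigma\,\mathrm dt<\infty$.*

**The Four Samplers.** The last integral is zero for Flow Matching and DDIM, where $\epsilon=0$. It is finite for the Bridge sampler, where $\epsilon$ is constant and $\varsigma(t)\ge c\sqrt{1-t}$. For DDPM, $\epsilon=\dot\beta/\beta$ and $\varsigma=\sqrt{1-\beta^2}$, so the integral equals $\int_{\beta(0)}^1\mathrm dy/(y\sqrt{1-y^2})$. This is finite because the variance-preserving schedule has $\beta(0)>0$.

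For that schedule, $\rho_0$ must be read as the law of the interpolant at time zero. Our proofs allow this, since they use the boundary conditions of Def. 1 only to name $\rho_0$ and $\rho_1$.

## 5 CONCLUSION

The sampler and the interpolant have the same marginals because one stable Euler step advances both. This proves marginal preservation for user-dependent levels without Fokker–Planck uniqueness. The result concerns the exact fields, and we make no claim about the STIR paper's results on learned fields.

## REPRODUCIBILITY STATEMENT

There are no experiments. The hypotheses of Thm. 3 are in §2 and its complete proof is in App. B, which does not depend on App. C.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## REFERENCES

Michael S. Albergo, Nicholas M. Boffi, and Eric Vanden-Eijnden. Stochastic interpolants: A unifying framework for flows and diffusions. *Journal of Machine Learning Research*, 26, 2025. arXiv:2303.08797.

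Luigi Ambrosio, Nicola Gigli, and Giuseppe Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

Anonymous. Unified framework for generative sequential recommendation. Submission to ICLR, 2027.

Vladimir I. Bogachev, Nicolai V. Krylov, Michael Röckner, and Stanislav V. Shaposhnikov. *Fokker–Planck–Kolmogorov Equations*. American Mathematical Society, 2015.

Vladimir I. Bogachev, Michael Röckner, and Stanislav V. Shaposhnikov. On the Ambrosio–Figalli–Trevisan superposition principle for probability solutions to Fokker–Planck–Kolmogorov equations. arXiv:1903.10834, 2019.

Rama Cont. Mimicking diffusion processes with differential equations. arXiv:2607.25685, 2026.

Ronald J. DiPerna and Pierre-Louis Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Inventiones Mathematicae*, 98:511–547, 1989.

Alessio Figalli. Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients. *Journal of Functional Analysis*, 254(1):109–153, 2008.

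Kurt O. Friedrichs. The identity of weak and strong extensions of differential operators. *Transactions of the American Mathematical Society*, 55:132–151, 1944.

Nicolai V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probability Theory and Related Fields*, 117:1–16, 2000.

Peter D. Lax and Robert D. Richtmyer. Survey of the stability of linear finite difference equations. *Communications on Pure and Applied Mathematics*, 9:267–293, 1956.

Oxana A. Manita. Estimates for Kantorovich functionals between solutions to Fokker–Planck–Kolmogorov equations with dissipative drifts. arXiv:1507.04014, 2015.

Ehsan Mirafzali and Razvan Marinescu. Geometry and stochastic analysis of flow and diffusion models: A survey. arXiv:2611.12107, 2026.

Luca Natile, Mark Peletier, and Giuseppe Savaré. Contraction of general transportation costs along solutions to Fokker–Planck equations with monotone drifts. arXiv:1002.0088, 2010.

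Julius Richter, Yoshiki Masuyama, Christoph Boeddeker, Takahiro Edo, Gordon Wichern, and Jonathan Le Roux. Predictive-generative drift decomposition for speech enhancement and separation. arXiv:2605.06189, 2026.

Yang Song, Jascha Sohl-Dickstein, Diederik P. Kingma, Abhishek Kumar, Stefano Ermon, and Ben Poole. Score-based generative modeling through stochastic differential equations. In *International Conference on Learning Representations*, 2021.

Dario Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electronic Journal of Probability*, 21(22):1–41, 2016.

Hale F. Trotter. An elementary proof of the central limit theorem. *Archiv der Mathematik*, 10:226–234, 1959.

Pascal Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 23(7):1661–1674, 2011.

# Part A - Background

## A RELATED WORK

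**Marginal-Preserving Samplers.** Song et al. (2021) pair a diffusion with an ODE that has the same marginals. Albergo et al. (2025) obtain the family with a tunable level, and Eq. (8) is the weak form of their Fokker–Planck equation. The statement with a history-dependent level is from Anonymous (2027). Recent presentations also finish by appealing to uniqueness (Mirafzali & Marinescu, 2026; Richter et al., 2026). Cont (2026) studies well-posedness of the density flow and of the probability-flow ODE in diffusion models.

**Uniqueness for Fokker–Planck Equations.** The superposition principle represents a solution by a measure on paths. Figalli (2008) proves it for bounded coefficients. Trevisan (2016) and Bogachev et al. (2019) extend it under global integrability conditions.

The duality method tests against solutions of a regularized backward equation; see Bogachev et al. (2015) for the general theory. It is the closest earlier method to ours. Ambrosio et al. (2008, §8.1) use it for $\epsilon=0$ under the Lipschitz condition that we adopt. Natile et al. (2010) and Manita (2015) use it to control transport distances for dissipative drifts and nondegenerate noise. We also move test functions backward, but by a single explicit step, and we never need the result of that step to be smooth.

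**Ideas We Borrow.** Summing one-step errors under a stability bound is the principle of Lax & Richtmyer (1956). It also underlies Lindeberg's proof of the central limit theorem in the operator form of Trotter (1959). Our exchange of the step and the smoothing is a discrete relative of the commutator estimates of Friedrichs (1944) and DiPerna & Lions (1989). Krylov (2000) uses mollification to analyze monotone schemes with nonsmooth solutions. That a killed diffusion lies below every nonnegative solution of its forward equation is a classical idea, and the score formula in App. C is the standard denoising identity (Vincent, 2011). Our contribution is to combine these into a direct proof of Thm. 3, which we have not seen elsewhere.

# Part B - Proofs

## B PROOF OF THEOREM 3

*Proof.* Fix $h$ and drop it from the notation. Fix $T\in(0,1)$ and $R>0$. Write $B_R$ for the closed ball of radius $R$ about the origin, and $\tau$ for the first time at which $\|X_t\|\ge R$ (infinite if there is none). Let $\mathcal K$ be the set of $1$-Lipschitz functions $\mathbb R^d\to[0,1]$, and define the gap

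$$G_t(f)=\mathbb E\big[f(X_t);\,t<\tau\big]-\mathbb Ef(x_t).$$

It suffices to prove that

$$G_T(f)\le0\qquad\text{for all }f\in\mathcal K. \tag{3}$$

Indeed, letting $R\to\infty$ gives $\mathbb Ef(X_T)\le\mathbb Ef(x_T)$, and the same inequality for $1-f$ gives equality. Bounded Lipschitz functions determine a law, so $X_T\sim\rho_T$. The claims at $t=1$ follow from continuity of the paths.

**The Euler Step.** Let $w(r,x)=v(r,\pi x)$, where $\pi$ is the nearest-point projection onto $B_{R+3}$. Then $w=v$ on that ball, and $w(r,\cdot)$ is bounded by $\ell(r)$ and $\ell(r)$-Lipschitz on all of $\mathbb R^d$. Enlarge $\ell$ so that $\ell\ge\max\{1,\epsilon\}$, and put $\Lambda=\int_0^T\ell\,\mathrm dr$.

Cut $[0,T]$ into $n$ cells, on each of which $\ell$ has integral $\delta=\Lambda/n\le1$. Each cell has length at most $\delta$. For a cell $[t,u]$, define

$$\Phi(x)=x+\int_t^u w(r,x)\,\mathrm dr+M_u-M_t,\qquad Qf(x)=\mathbb Ef(\Phi(x)).$$

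Continuous paths are uniformly continuous on $[0,T]$, so dominated convergence gives

$$m_\delta:=\mathbb E\min\Big\{1,\sup_{r,r'\le T,\ |r-r'|\le\delta}\big(\|x_r-x_{r'}\|+\|X_{r\wedge\tau}-X_{r'\wedge\tau}\|\big)\Big\}\longrightarrow0\qquad(\delta\to0).$$

**The Test Functions.** Fix $\eta\in(0,1]$ and an independent random vector $\zeta$ with a smooth density supported in $B_\eta$. Put

$$\bar f(x)=\mathbb Ef(x+\zeta),\qquad D(t)=\sup_{f\in\mathcal K}G_t(\bar f).$$

For $f\in\mathcal K$ we have $\bar f\in\mathcal K$ and $|\bar f-f|\le\eta$. The derivatives of $\bar f$ up to order three are bounded uniformly in $f$, because they can be placed on the density of $\zeta$. All $O(\cdot)$ constants below depend only on that density and on $d$.

The supremum may be restricted to $f$ supported in $B_{R+2}$. Indeed, replacing $f$ by $\min\{f,(R+2-\|x\|)_+\}$ leaves $\bar f$ unchanged on $B_R$ and does not increase it elsewhere, so it does not decrease $G_t(\bar f)$. Fix such an $f$ and write $g=\bar f$, which is supported in $B_{R+3}$.

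**The Step Is Stable.** The noise cancels in differences, so

$$\|\Phi(x+y)-\Phi(x)-y\|\le\delta\|y\|. \tag{4}$$

Thus $\Phi$ is $(1+\delta)$-Lipschitz. Also $Q\bar f(x)=\mathbb Ef(\Phi(x)+\zeta)$ and $\overline{Qf}(x)=\mathbb Ef(\Phi(x+\zeta))$, which we compare using Eq. (4) with $y=\zeta$. Therefore

$$\frac{Qf}{1+\delta}\in\mathcal K,\qquad\big|Q\bar f-\overline{Qf}\big|\le\delta\eta. \tag{5}$$

**The Sampler Follows the Step.** On $\{u<\tau\}$, Eq. (1) gives

$$X_u-\Phi(X_t)=\int_t^u\big(w(r,X_r)-w(r,X_t)\big)\mathrm dr, \tag{6}$$

and the integrand has norm at most $2\ell(r)\min\{1,\|X_r-X_t\|\}$. Since $g$ is $1$-Lipschitz and nonnegative,

$$\mathbb E[g(X_u);\,u<\tau]\le\mathbb E[g(\Phi(X_t));\,t<\tau]+2\delta m_\delta=\mathbb E[Qg(X_t);\,t<\tau]+2\delta m_\delta. \tag{7}$$

The equality holds because $M_u-M_t$ is independent of the past at time $t$.

**The Interpolant Follows the Step.** Put $L_rg=w(r,\cdot)\cdot\nabla g+\epsilon(r)\Delta g$. For almost every $r$ with $\epsilon(r)>0$, integration by parts gives $\int(s\cdot\nabla g+\Delta g)\rho_r\,\mathrm dx=0$. Moreover $w=b+\epsilon s$ on the support of $g$. The chain rule and conditioning on $x_r$ therefore yield

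$$\mathbb Eg(x_u)-\mathbb Eg(x_t)=\int_t^u\mathbb E\big[b(r,x_r)\cdot\nabla g(x_r)\big]\mathrm dr=\int_t^u\mathbb E\,L_rg(x_r)\,\mathrm dr. \tag{8}$$

The function $L_rg$ has supremum norm and Lipschitz constant $O(\ell(r))$. Replacing $x_r$ by $x_t$ in the last integral thus costs $O(\delta m_\delta)$.

The increment $\Phi(x)-x$ is Gaussian. Its mean $\int_t^u w(r,x)\,\mathrm dr$ has norm at most $\delta$, and its covariance is $2(\int_t^u\epsilon\,\mathrm dr)I_d\preceq2\delta I_d$. Taylor's formula to second order gives, uniformly in $x$,

$$Qg(x)=g(x)+\int_t^uL_rg(x)\,\mathrm dr+O(\delta^{3/2}).$$

Evaluating at $x_t$ and comparing with Eq. (8), we obtain

$$\mathbb Eg(x_u)=\mathbb E\,Qg(x_t)+O\big(\delta m_\delta+\delta^{3/2}\big). \tag{9}$$

**Conclude by Iterating.** Subtract Eq. (9) from Eq. (7), then apply Eq. (5):

$$G_u(\bar f)\le G_t(Q\bar f)+o(\delta)\le G_t\big(\overline{Qf}\big)+2\delta\eta+o(\delta)\le(1+\delta)D(t)+2\delta\eta+o(\delta).$$

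The error $o(\delta)$ is uniform over $f$ and over the cells. Taking the supremum over $f$ gives

$$D(u)+2\eta\le(1+\delta)\big(D(t)+2\eta\big)+o(\delta).$$

We have $D(0)=0$ because $X_0\sim\rho_0$. Iterate over the $n$ cells and let $n\to\infty$ with $\eta$ fixed. Since $(1+\delta)^n\le e^\Lambda$ and $n\,o(\delta)\to0$, every $f\in\mathcal K$ satisfies

$$G_T(f)\le D(T)+2\eta\le2\eta\,e^\Lambda.$$

The constant $\Lambda$ does not depend on $\eta$, so letting $\eta\to0$ proves Eq. (3). $\square$

## C PROOF OF PROPOSITION 4

### C.1 Proof of Proposition 4 (a)

*Proof.* For each path of $M$, Eq. (1) is an ordinary differential equation for $X-M$, whose local bounds and Lipschitz constants are integrable in time. Picard iteration gives a unique adapted solution on $[0,\tau_\infty)$, where either $\tau_\infty=1$ or $X$ is unbounded as $t\uparrow\tau_\infty$.

The proof of Eq. (3) uses $X$ only up to $\tau$, so it applies to this solution. Letting $R\to\infty$ gives

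$$\mathbb E[f(X_t);\,t<\tau_\infty]\le\mathbb Ef(x_t)$$

for all bounded nonnegative Lipschitz $f$. This extends to indicators of closed sets by decreasing limits, and then to all Borel $f\ge0$ by regularity of finite measures. Taking $f=\|v(t,\cdot)\|$ and using Jensen's inequality for $b$,

$$\mathbb E\int_0^{T\wedge\tau_\infty}\|v(t,X_t)\|\,\mathrm dt\le\int_0^T\Big(\mathbb E\|\dot x_t\|+\mathbb E\|\epsilon(t)s(t,x_t)\|\Big)\mathrm dt<\infty.$$

By Eq. (1), $X$ is almost surely bounded on $[0,T\wedge\tau_\infty)$ for each $T<1$. Hence $\tau_\infty=1$. If Eq. (2) holds at $T=1$, both integrals in Eq. (1) converge as $t\to1$, which extends the solution to $[0,1]$. $\square$

### C.2 Proof of Proposition 4 (b)

*Proof.* The derivative $\dot x_t=\dot\alpha x_0+\dot\beta x_1+\dot\gamma z$ satisfies $\int_0^1\mathbb E\|\dot x_t\|\,\mathrm dt<\infty$, which gives condition 1. Let $\varphi_t$ be the density of $\mathcal N(0,\varsigma(t)^2I_d)$. Then

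$$\rho_t(x)=\mathbb E\,\varphi_t(x-\beta x_1),\qquad\mu(t,x):=\mathbb E[x_1\mid x_t=x]=\frac{\mathbb E[x_1\varphi_t(x-\beta x_1)]}{\rho_t(x)}.$$

On $[0,T]$ with $T<1$, the scale $\varsigma$ is bounded below, so $\varphi_t$ and $\nabla\varphi_t$ are uniformly bounded. The numerator and denominator of $\mu$ are therefore bounded and Lipschitz in $x$, uniformly in $t\le T$. The denominator is positive and jointly continuous, hence bounded below on $[0,T]\times B_R$. So $\mu(t,\cdot)$ is bounded and Lipschitz on $B_R$, uniformly in $t\le T$.

Differentiating $\rho_t$ gives condition 2 and the first formula below. Regressing the Gaussian vector $\dot\alpha x_0+\dot\gamma z$ on $\alpha x_0+\gamma z$ gives the second:

$$s=\frac{\beta\mu-x}{\varsigma^2},\qquad b=\dot\beta\mu-(\alpha\dot\alpha+\gamma\dot\gamma)s.$$

Condition 3 follows with $\ell=C_{T,R}\big(|\dot\alpha|+|\dot\beta|+|\dot\gamma|+\epsilon\big)$. Finally, $s(t,x_t)=-\mathbb E[\alpha x_0+\gamma z\mid x_t]/\varsigma^2$, so $\mathbb E\|s(t,x_t)\|\le\sqrt d/\varsigma(t)$. Since $\varsigma$ is bounded above on $[0,1]$ and bounded below on each $[0,T]$, both claims about Eq. (2) follow. $\square$
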